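# What sign symmetry of an FEXP-prior costs in estimating the long-memory parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual priors on the FEXP-expansion of a long-memory spectral density $f$ are invariant under a change of sign of any coefficient. We ask what this invariance alone implies for the posterior of the memory parameter $d$. For Sobolev smoothness $\beta>1/2$ and rates $\epsilon_n$ in an explicit range, we prove that if the posterior for $\log f$ contracts at rate $\epsilon_n$, then the posterior for $d$ cannot contract faster than $(n\epsilon_n^2)^{-(\beta-1/2)}$. In particular, no symmetric prior is minimax for both. The bound is sharp up to logarithms and fails without symmetry. For $\beta\ge2$ it determines the whole region of attainable pairs of exponents. For $\beta>2$, under a weak condition on the rate for $f$, we also prove that no symmetric prior is adaptive for $d$. All results concern the exact Gaussian likelihood, and the priors may depend on $n$.

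## 1 Introduction

Consider a centered stationary Gaussian time series whose spectral density has the FEXP-expansion
$$
f_{d,\theta}(x)=|1-e^{ix}|^{-2d}\exp\Big\{\sum_{j\ge0}\theta_j\cos(jx)\Big\},\qquad x\in[-\pi,\pi].
$$
Here $d\in(-\frac12,\frac12)$ is the long-memory parameter. When $\theta$ has Sobolev smoothness $\beta$, the minimax rates are $n^{-\beta/(2\beta+1)}$ for $\log f$ in $L_2$ and $n^{-(2\beta-1)/(4\beta)}$ for $d$; see Moulines and Soulier (2003). Rousseau, Chopin and Liseo (2012) obtained the first rate, up to logarithms, with priors that truncate the expansion after $k$ terms.

Kruijer and Rousseau (2012), referred to below as KR, found that the two targets call for different truncations. With $k\approx n^{1/(2\beta)}$ the posterior is nearly minimax for $d$, but their rate for $f$ is not minimax. With $k\approx n^{1/(2\beta+1)}$, or with a Poisson prior on $k$, it is nearly minimax for $f$. In that case, for $\beta>5/2$, the rate for $d$ drops to about $n^{-(2\beta-1)/(4\beta+2)}$. KR left open whether a prior can adapt to $\beta$ in estimating $d$. Periodogram-based estimators do so up to a logarithm on closely related classes (Iouditsky, Moulines and Soulier, 2001).

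Similar conflicts are known in other models for particular families of priors. See Li and Zhao (2002) and Knapik, van der Vaart and van Zanten (2011) for Gaussian priors, Arbel, Gayraud and Rousseau (2013) and Castillo and Rousseau (2015) for sieve priors, and Szabó (2014) for empirical Bayes. Closest in spirit to the present work are Ritov, Bickel, Gamst and Kleijn (2014, Section 4). In white noise, they use the shrinkage of symmetric priors on a hyperrectangle to show that certain bounded linear functionals are not estimated at rate $n^{-1/2}$. They also point out that priors serving two given losses can in principle be constructed.

These results leave room for the hope that truncation is to blame, and that shrinkage, sparsity or a deeper hierarchy would remove the difficulty. We show that it is caused by a feature common to all such priors: they carry no information about the signs of the $\theta_j$. To our knowledge, the rates attainable under this constraint alone have not been studied.

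### 1.1 Asymptotic framework

We observe $X\sim N(0,T_n(f_o))$, where $T_n(f)$ is the $n\times n$ Toeplitz matrix of $f$. Fix $\bar d\in(0,\frac12)$ and $L_o>0$, and set
$$
\Theta(\beta,L)=\Big\{\theta:\sum_{j\ge0}\theta_j^2(1+j)^{2\beta}\le L\Big\},\qquad
\mathcal F(\beta)=\{f_{d,\theta}:|d|\le\bar d,\ \theta\in\Theta(\beta,L_o)\}.
$$
The true parameter is $(d_o,\theta_o)$. The loss for spectral densities is $l(f,g)=\frac1{2\pi}\int_{-\pi}^{\pi}(\log f-\log g)^2dx$.

For priors $\Pi_n$, we call $\epsilon_n$ an *$f$-rate* and $\alpha_n$ a *$d$-rate* on $\mathcal F(\beta)$ if, respectively,
$$
\sup_{f_o\in\mathcal F(\beta)}E_o\Pi_n\big(l(f,f_o)>\epsilon_n^2\,|\,X\big)\to0,\qquad
\sup_{f_o\in\mathcal F(\beta)}E_o\Pi_n\big(|d-d_o|>\alpha_n\,|\,X\big)\to0 .
$$

### 1.2 Summary of the results

A sieve of dimension $k$ has stochastic error $\sqrt{k/n}$ and worst-case bias $k^{-(\beta-1/2)}$ for $d$. Theorem 2.1 shows that no symmetric prior improves on this relation:
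$$
\alpha_n\gtrsim(n\epsilon_n^2)^{-(\beta-1/2)} .
$$
Theorem 2.2 gives the same inequality between the $d$-rates on two nearby smoothness classes. A symmetric prior that is minimax on the smoother class therefore does no better on the rougher one than a fixed sieve. This answers the adaptation question of KR in the negative for symmetric priors, under the conditions of that theorem.

Theorem 2.3 shows that both bounds are sharp up to logarithms. It also shows that the first bound disappears when the symmetry is broken in a single direction.

### 1.3 Overview of the paper

Section 2 contains the assumptions, examples and theorems. In Section 3 we pass to a Gaussian sequence model and compute the effect on the posterior of changing the signs of some observations. The theorems are proved in Sections 4, 5 and 6, and Section 7 concludes. The longer lemmas are proved in the appendices.

### 1.4 Notation

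Integrals in $x$ and the norms $\|\cdot\|_p$ refer to $dx/2\pi$ on $[-\pi,\pi]$. We take $T_n(g)_{lm}=\int g\,e^{i(l-m)x}$, which differs from the convention of KR by a rescaling of $X$. Let $\eta_0=0$ and $\eta_j=2/j$. Then
$$
\log f_{d,\theta}=\sum_{j\ge0}\psi_j\cos(jx),\qquad \psi=\theta+d\eta,
$$
and $\frac12\|\psi-\psi'\|^2\le l(f,f')\le\|\psi-\psi'\|^2$.

For a matrix, $|A|$ is the Frobenius norm and $\|A\|$ the operator norm. We use $\|T_n(g)\|\le\|g\|_\infty$ and $|T_n(g)|\le\sqrt n\|g\|_2$.

Let $\ell_n$ be the log-likelihood, $T_o=T_n(f_o)$ and $Z=T_o^{-1/2}X$. Put
$$
\mathcal S(A)=\tfrac12(Z^tAZ-\operatorname{tr}A),\qquad A_f=I-T_o^{1/2}T_n(f)^{-1}T_o^{1/2}.
$$
Then
$$
\ell_n(f)-\ell_n(f_o)=\mathcal S(A_f)-\mathcal D_f,\qquad 0\le\mathcal D_f=\tfrac14|A_f|^2\big(1+O(\|A_f\|)\big),\tag{1.1}
$$
where the last expansion holds for $\|A_f\|\le\frac12$. Diagonalization also gives
$$
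E_oe^{\mathcal S(A)}\le e^{|A|^2/2}\qquad\text{for symmetric }A\text{ with }\|A\|\le\tfrac12 .\tag{1.2}
$$

The positive constants $c$ and $C$ may change from line to line, and $n$ is always assumed large. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the true parameters under consideration.

## 2 Main results

### 2.1 Assumptions on the prior

A prior is a probability measure on $(-\frac12,\frac12)\times\ell_2$ under which $f_{d,\theta}$ is almost surely integrable. We call it **symmetric** if, for each $j\ge1$, it is invariant under the map that replaces $\theta_j$ by $-\theta_j$ and fixes all other coordinates.

The joint law of $(d,\theta_0,|\theta_1|,|\theta_2|,\dots)$ is arbitrary, and may depend on $n$, $\beta$ and $L_o$. We impose no condition on its support, its tails or its mass near the truth.

### 2.2 Examples of priors

The uniform, truncated Gaussian and truncated Laplace priors of KR are symmetric, whatever the law of $k$. So is any prior of the form $\theta_j=\sigma_j\zeta_j$, where the $\zeta_j$ are independent symmetric variables, independent of $(d,\sigma)$. This covers Gaussian series with hyperpriors on scale and regularity, spike-and-slab priors, the horseshoe and heavy-tailed series. Mixing, and conditioning on a Sobolev ball, preserve symmetry.

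For the upper bounds we use the following priors. Given integers $m\le k$ and $\beta_0>\frac12$, let $\Pi_n^{m,k}$ be uniform on the finite set $\mathcal N$ of all $(d,\theta)\in[-\bar d,\bar d]\times\Theta(\beta_0,2L_o)$ such that:

- $d$, $\theta_0$ and all ratios $\theta_j/\eta_j$, $j\ge1$, belong to $n^{-2}\mathbb Z$;
- $\theta_j/\eta_j$ is constant over $m<j\le k$, and $\theta_j=0$ for $j>k$.

For $m=k$ this is a symmetric sieve prior. For $m<k$ it is a sieve of dimension $m+1$ with one additional direction, along which the signs are tied together.

### 2.3 Convergence rates under symmetric priors

Call a sequence $k_n$ *$\beta$-admissible* if
$$
k_n\ge n^{\frac1{2\beta+1}},\qquad k_n^{2\beta}\log n=o(n),\qquad k_n=O(n^\kappa)\ \text{ for some }\kappa<\frac3{4\beta+4}.\tag{2.1}
$$
The first two conditions place $k_n$ between the optimal dimensions for $f$ and for $d$. The third is automatic for $\beta>2$, and it leaves a nondegenerate interval of exponents for every $\beta>\frac12$.

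**Theorem 2.1.** *Let $\beta>\frac12$. Let $\Pi_n$ be symmetric priors with $f$-rate $\epsilon_n$ on $\mathcal F(\beta)$, where $n\epsilon_n^2$ is $\beta$-admissible. There is a constant $c>0$, depending only on $\beta$ and $L_o$, such that*
$$
\liminf_{n\to\infty}\ \sup_{f_o\in\mathcal F(\beta)}E_o\Pi_n\Big(|d-d_o|>c\,(n\epsilon_n^2)^{-(\beta-\frac12)}\,\Big|\,X\Big)\ge\frac12 .
$$

Thus a symmetric prior that is minimax for $f$, up to a factor $n^{o(1)}$, has no $d$-rate faster than $n^{-\frac{2\beta-1}{4\beta+2}-o(1)}$. This is the exponent that KR obtained for two families of sieve priors when $\beta>5/2$. For those families their result is more precise, since it holds at a fixed $f_o$ with probability tending to one.

The second theorem allows the prior to give up optimality for $f$.

**Theorem 2.2.** *Let $\beta>2$ and $\beta-\frac1{30}\le\gamma<\beta$. Let $\Pi_n$ be symmetric priors with $d$-rate $\alpha_n=n^{-\frac{2\beta-1}{4\beta}+o(1)}$ on $\mathcal F(\beta)$ and with $f$-rate $n^{-3/8}/\log n$ on $\mathcal F(\gamma)$. There are $c>0$ and a sequence of densities $f_o\in\mathcal F(\gamma)$, all with $d_o=0$, such that*
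$$
E_o\Pi_n\Big(|d|\ge c\,(n\alpha_n^2)^{-(\gamma-\frac12)}\,\Big|\,X\Big)\to1 .
$$

The error here is $n^{-\frac{2\gamma-1}{4\beta}+o(1)}$, which exceeds the minimax rate $n^{-\frac{2\gamma-1}{4\gamma}}$ by a power of $n$. The assumed $f$-rate is slower than that of the $d$-optimal sieve. Subject to it, no symmetric prior adapts for $d$ on any nondegenerate interval of smoothness values in $(2,\infty)$, even up to a factor $n^{o(1)}$.

**Theorem 2.3.** *Let $\beta>\frac12$, let $k=k_n$ satisfy (2.1), and let $n^{1/(2\beta+1)}\le m\le k$. Choose $\beta_0\in(\frac12,\beta]$ with $\kappa(2\beta_0+1)<1$. On $\mathcal F(\beta)$, the priors $\Pi_n^{m,k}$ have $f$-rate $\sqrt{m/n}\,(\log n)^2$ and $d$-rate $Ck^{-(\beta-1/2)}$.*

Such a $\beta_0$ exists because $\kappa<\frac12$. Taking $m=k$ shows that Theorem 2.1 is sharp up to logarithms. For Theorem 2.2, take $m=k=\lfloor(n/\log^2n)^{1/(2\beta)}\rfloor$ and $\beta_0=1$, and apply Theorem 2.3 at both $\beta$ and $\gamma$. This prior satisfies the hypotheses of Theorem 2.2 and attains its bound up to logarithms.

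**Corollary 2.1.** *Let $\beta\ge2$, $0<r_f<\frac{\beta}{2\beta+1}$ and $0<r_d<\frac{2\beta-1}{4\beta}$. There are priors with $f$-rate $n^{-r_f}$ and $d$-rate $n^{-r_d}$ on $\mathcal F(\beta)$. They can be chosen symmetric if*
$$
r_f+\frac{r_d}{2\beta-1}<\frac12,
$$
*and they cannot be chosen symmetric if the left side exceeds $\frac12$.*

*Proof.* For the first claim, apply Theorem 2.3 with $m=\lceil n^{1/(2\beta+1)}\rceil$, $k=\lceil n^\kappa\rceil$ and $\kappa$ just below $\frac1{2\beta}$. For the second, take $m=k=\lceil n^\kappa\rceil$ with
$$
\max\Big(\frac{2r_d}{2\beta-1},\frac1{2\beta+1}\Big)<\kappa<\min\Big(1-2r_f,\frac1{2\beta}\Big).
$$
In the last case $\frac1{2\beta+1}<1-2r_f<\frac{2r_d}{2\beta-1}<\frac1{2\beta}$, and Theorem 2.1 applies. $\square$

## 3 Reduction to a sequence model

### 3.1 Preliminaries

Both lower bounds use a number $t>0$ and integers $1\le J<K<n$, all depending on $n$. Given an $f$-rate $\epsilon_n$, put
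$$
N=n\epsilon_n^2,\qquad\Lambda=nt^2/J,\qquad\rho=N\log n/\sqrt n .
$$
We assume throughout this section that
$$
N\to\infty,\qquad J=O(N),\qquad\Lambda\le N/144,\qquad\rho\to0.\tag{3.1}
$$

For $|a|,|b|\le t$, let $f_{a,b}$ be the density whose logarithm has coefficients
$$
\psi^{a,b}_j=0\quad(j\le J),\qquad \psi^{a,b}_j=a\eta_j\quad(J<j\le K),\qquad \psi^{a,b}_j=b\eta_j\quad(j>K).
$$
Its memory parameter is $b$. Its short-memory coefficients are $-b\eta_j$, $(a-b)\eta_j$ and $0$ on these three ranges. Hence, for every $\beta>\frac12$,
$$
\sum_j(\theta^{a,b}_j)^2(1+j)^{2\beta}\le
\begin{cases}C_\beta t^2K^{2\beta-1}&\text{in general},\\ C_\beta t^2J^{2\beta-1}&\text{if }a=b.\end{cases}\tag{3.2}
$$

Define
$$
B=\Big\{(d,\theta):|d|\le2t,\quad n\sum_{j\le J}\psi_j^2\le4N,\quad n\sum_{j>J}\theta_j^2\le4N\Big\}.
$$
Since $\sum_{j>J}\eta_j^2\le4/J$, we have $n\|\psi\|^2\le10N$ on $B$.

If $|d|\le2t$ and $l(f,f_{a,b})\le\epsilon_n^2$, then $f\in B$. Indeed, $n\|\psi-\psi^{a,b}\|^2\le2N$, and so $(n\sum_{j>J}\theta_j^2)^{1/2}\le\sqrt{2N}+6\sqrt\Lambda\le2\sqrt N$.

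When $\Pi_n(B)>0$, let $\mu=\Pi_n(\cdot\,|B)$. If $\Pi_n$ is symmetric, $\mu$ is invariant under sign changes of the $\theta_j$ with $j>J$. We identify a Borel set $D\subset\mathbb R$ with the event $\{d\in D\}$. If $f_{a,b}$ belongs to the class on which $\epsilon_n$ is an $f$-rate, the inclusion just proved gives
$$
E_{a,b}\Pi_n(D|X)\le E_{a,b}\,\mu(D|X)+o(1),\qquad D\subset[-2t,2t].\tag{3.3}
$$

### 3.2 Comparison of posterior probabilities

Let $n_0=n/2$ and $n_j=(n-j)/4$ for $1\le j<n$. For a sequence $v$ write $\bar v=(\sqrt{n_j}\,v_j)_{0\le j<n}$. Then
$$
\|\bar v\|^2=\tfrac12\Big|T_n\Big(\sum_jv_j\cos(jx)\Big)\Big|^2,\qquad
\bar\eta_j^2=\frac{n-j}{j^2},\qquad
\sum_{j>J}\bar\theta_j^2\le N\ \text{ on }B.\tag{3.4}
$$
In the *sequence model* one observes $Y\sim N(\bar\psi,I_n)$. We write $\mu(\cdot|Y)$ for the posterior in this model, and use $E_{a,b}$ for expectation under $f_{a,b}$ in either model.

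**Lemma 3.1.** *Assume (3.1) and let $\Pi_n$ be symmetric. Uniformly over $|a|,|b|\le t$, Borel sets $D$ and $\lambda\in[1/N,1]$,*
$$
\big|E_{a,b}[\mu(D|X)^\lambda]-E_{a,b}[\mu(D|Y)^\lambda]\big|\le C\lambda\rho N+o(1).
$$

The proof is in Appendix A. A small power $\lambda$ makes the lemma useful even when $\rho N$ is large.

The asymptotic equivalence theorem of Golubev, Nussbaum and Zhou (2010) does not apply here, because $\mu$ may charge densities that are neither bounded nor smooth. We use instead the interpolation method of spin glass theory. See Carmona and Hu (2006), Nourdin, Peccati and Viens (2014) and, for posterior distributions, Zou and Reeves (2026).

### 3.3 Changing the signs of the observations

Let $p(D;y)=\int_D\exp\{\langle\bar\psi,y\rangle-\frac12\|\bar\psi\|^2\}\,d\mu$ and $p(y)=p(\mathbb R;y)$, so that $\mu(D|y)=p(D;y)/p(y)$. For $S\subset\{J+1,\dots,n-1\}$, let $y^S$ be $y$ with the signs of the coordinates in $S$ reversed.

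**Lemma 3.2.** *If $\Pi_n$ is symmetric, then*
$$
\frac{p(D;y^S)}{p(y)}=\int_De^{d\,U_S}\,d\mu(\cdot|y),\qquad U_S=2\sum_{j\in S}\bar\eta_j(\bar\theta_j-y_j).
$$

*Proof.* In the integral defining $p(D;y^S)$, replace $\theta_j$ by $-\theta_j$ for $j\in S$. This preserves $\mu$ and $D$. For such $j$, the $j$-th term of the exponent becomes $(\bar\theta_j-d\bar\eta_j)y_j-\frac12(\bar\theta_j-d\bar\eta_j)^2$. Subtracting the corresponding term of $p(D;y)$ leaves $2d\bar\eta_j(\bar\theta_j-y_j)$. $\square$

In both lower bounds we move from one true density to another by reversing a random set of signs. Lemma 3.2 then tells us in which direction the posterior for $d$ moves.

## 4 Proof of Theorem 2.1

Take $J=\lceil10^4N\rceil$, $K=4J$ and $t=c_0J^{-(\beta-1/2)}$. By (3.2), we can choose $c_0\le\frac1{12}$ so that
$$
f^+=f_{-t,t}\quad\text{and}\quad f^-=f_{t,-t}
$$
belong to $\mathcal F(\beta)$. Their memory parameters are $t$ and $-t$.

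Admissibility gives $\Lambda=c_0^2nJ^{-2\beta}\le N/144$, $\Lambda\to\infty$ and $\rho N=o(\Lambda)$. Hence (3.1) holds. Let $D_\pm=\{|d\mp t|\le t/2\}$. It suffices to prove
$$
E_+\Pi_n(D_+|X)+E_-\Pi_n(D_-|X)\le1+o(1).\tag{4.1}
$$
If $\Pi_n(B)=0$, both terms are $o(1)$ by Section 3.1. We may therefore assume that $\mu$ is defined.

**A coupling.** The two means in the sequence model are $\pm w$, where $w=\bar\psi^{-t,t}$. We use the reflection coupling of these Gaussian laws (see Lindvall and Rogers, 1986). Draw $Y^+\sim N(w,I_n)$. Given $Y^+$, put each $j>J$ into $S$ independently, with probability
$$
q_j=\big(1-e^{-2w_jY_j^+}\big)_+\le2t\bar\eta_j|Y_j^+|,
$$
and set $Y^-=(Y^+)^S$.

With $\varphi$ the standard normal density, an unreversed coordinate has sub-density $\min\{\varphi(y-w_j),\varphi(y+w_j)\}$. It follows that $Y^-\sim N(-w,I_n)$. It also follows that, given $Y^-$, the set $S$ is generated by the same rule with $-w$ in place of $w$.

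**The two parts of $U_S$.** At $y=Y^+$ we have
$$
U_S=\langle\bar\eta,Y^--Y^+\rangle+2\sum_{j\in S}\bar\eta_j\bar\theta_j .
$$
The first term has mean
$$
2t\Big(\sum_{J<j\le4J}\bar\eta_j^2-\sum_{j>4J}\bar\eta_j^2\Big)=(1+o(1))\frac{\Lambda}{t}
$$
and standard deviation at most $2\sqrt{n/J}=2\sqrt\Lambda/t$. Therefore, w.h.p.,
$$
d\,\langle\bar\eta,Y^--Y^+\rangle\le-\Lambda/3\qquad\text{for all }d\in D_-.\tag{4.2}
$$

On $B$, the second term contributes at most $\sum_{j\in S}v_j$ to $d\,U_S$, where $v_j=4t\bar\eta_j|\bar\theta_j|$. We have $\sum_{j>J}\bar\eta_j^4\le n^2/(3J^3)$ and $w_j^2\le\Lambda/J\le1$. Chebyshev's inequality thus gives $\sum_{j>J}\bar\eta_j^4(Y_j^+)^2\le n^2/J^3$ w.h.p. On this event, (3.4) and the Cauchy–Schwarz inequality show that, everywhere on $B$,
$$
\sum_{j>J}q_jv_j\le8\Lambda\sqrt{N/J}\le0.08\,\Lambda,\qquad\sum_{j>J}v_j^2\le16\Lambda N/J\le0.0016\,\Lambda .
$$
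By Hoeffding's lemma,
$$
E\Big[e^{\sum_{j\in S}v_j}\,\Big|\,Y^+\Big]\le\exp\Big\{\sum_{j>J}\big(q_jv_j+v_j^2/8\big)\Big\}\le e^{\Lambda/12}.
$$
Integrate against $\mu(\cdot|Y^+)$ and apply Markov's inequality. This gives $\int e^{\sum_{j\in S}v_j}d\mu(\cdot|Y^+)\le e^{\Lambda/6}$ w.h.p.

**Conclusion.** Lemma 3.2 and (4.2) now give $p(D_-;Y^-)/p(Y^+)\le e^{-\Lambda/6}$ w.h.p. Exchanging the roles of the two signs gives $p(D_+;Y^+)/p(Y^-)\le e^{-\Lambda/6}$ w.h.p. Multiplying these bounds,
$$
\mu(D_+|Y^+)\,\mu(D_-|Y^-)\le e^{-\Lambda/3}\qquad\text{w.h.p.}
$$
One of the two factors is then at most $e^{-\Lambda/6}$, so
$$
E[\mu(D_+|Y^+)^\lambda]+E[\mu(D_-|Y^-)^\lambda]\le1+e^{-\lambda\Lambda/6}+o(1).
$$
Choose $\lambda=\{\Lambda(1+\rho N)\}^{-1/2}$. Then $\lambda\in[1/N,1]$, $\lambda\Lambda\to\infty$ and $\lambda\rho N\to0$. Lemma 3.1, the inequality $x\le x^\lambda$ on $[0,1]$, and (3.3) give (4.1). $\square$

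## 5 Proof of Theorem 2.2

Here $\epsilon_n=n^{-3/8}/\log n$, so $\rho N\to0$. Take
$$
K=\lceil n\alpha_n^2\rceil,\qquad J=\big\lfloor K^{\frac{2\gamma-1}{2\beta-1}}\big\rfloor,\qquad t=c_0K^{-(\gamma-\frac12)} .
$$
By (3.2), for small $c_0$ and all $a,b\in[0,t]$, we have $f_{a,b}\in\mathcal F(\gamma)$ and $f_{b,b}\in\mathcal F(\beta)$. We prove the theorem with $f_o=f_{t,0}$.

Put $\delta=2(\beta-\gamma)/(2\beta-1)$. Then $J=n^{(1-\delta)/(2\beta)+o(1)}$, $\Lambda=n^{\delta+o(1)}$ and $t/\alpha_n\to\infty$. The assumptions give $\delta(22\beta+1)<1$, so $\Lambda^{11}/J$ tends to zero at a polynomial rate. Hence (3.1) holds. Moreover, with
$$
s=\Lambda\log n,\qquad\sigma=\sum_{j>J}(t\bar\eta_j)^3\le\Lambda^{3/2}J^{-1/2},
$$
we have
$$
s^4\sigma\log^3n\to0.\tag{5.1}
$$
Contraction at $f_{0,0}$ ensures that $\Pi_n(B)>0$.

We couple all the densities $f_{a,b}$ as follows. Let $Y\sim N(0,I_n)$, and let $\omega_j$ be independent uniform variables on $[0,1]$, independent of $Y$. For $a,b\in[0,t]$ set
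$$
S(a,b)=\{j:\omega_j<\bar\psi_j^{a,b}(-Y_j)_+\},\qquad S^*=S(t,t).
$$
These sets increase with $a$ and $b$. Let $\hat\theta_j$ be the mean of $\bar\theta_j$ under $\mu(\cdot|Y)$. The posterior mean of $U_{S(a,b)}$ is then
$$
\tau(a,b)=2\sum_{j\in S(a,b)}\bar\eta_j(\hat\theta_j+|Y_j|).
$$
For real $\tau$, let $\pi_\tau$ be the probability measure proportional to $e^{\tau d}\mu(\cdot|Y)$.

**Lemma 5.1.** *The following hold uniformly in $a,b\in[0,t]$, with $S=S(a,b)$.*

1. *The total variation distance between the law of $Y^S$ and $N(\bar\psi^{a,b},I_n)$ tends to zero.*
2. *W.h.p., $\hat\theta_j\le0$ for all $j\in S^*$, and $2t\sum_{j\in S^*}\bar\eta_j|Y_j|\le\Lambda+1$.*
3. *W.h.p., for every Borel set $D$,*
$$
\mu(D|Y^S)\le(1+o(1))\,e^{32t|\tau(a,b)|/s}\,\pi_{\tau(a,b)}(D)+o(1).
$$

The proof is in Appendix B. The assumed $d$-rate, (3.3), Lemma 3.1 with $\lambda=1$, and part 1 give
$$
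\mu\big(|d-b|\le\alpha_n\,\big|\,Y^{S(b,b)}\big)\to1\quad\text{in probability, uniformly in }b\in[0,t].\tag{5.2}
$$

**Step 1: the posteriors for $d$ lie close to one exponential family.** By (5.2) with $b=0$, we have $\pi_0(|d|\le\alpha_n)\to1$ in probability. On the event $\tau(t,t)<0$, this implies
$$
\pi_{\tau(t,t)}(d\ge t/2)\le o_P(1)\,e^{-|\tau(t,t)|(t/2-\alpha_n)} .
$$
On that event, part 3 gives $\mu(d\ge t/2\,|\,Y^{S^*})=o_P(1)$. By (5.2) with $b=t$, we conclude that $\tau(t,t)\ge0$ w.h.p.

By part 2, both $\tau(a,b)$ and $\tau(t,t)-\tau(a,b)$ are at most $(\Lambda+1)/t$. Thus $t|\tau(a,b)|\le\Lambda+1=o(s)$ w.h.p. Applying part 3 to $D$ and to its complement, we obtain
$$
\sup_D\big|\mu(D|Y^{S(a,b)})-\pi_{\tau(a,b)}(D)\big|\to0\quad\text{in probability, uniformly in }a,b.\tag{5.3}
$$

**Step 2: accuracy on the smoother class forces $\tau(b,b)$ to grow quickly.** Fix $A>31$ and put $\varepsilon=1/(1+e^A)$. For $0\le i\le M=\lfloor t/(6\alpha_n)\rfloor$, define
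$$
b_i=t-3i\alpha_n,\qquad\tau_i=\tau(b_i,b_i),\qquad D_i=[b_i-\alpha_n,b_i+\alpha_n].
$$
Call $i$ *good* if $\pi_{\tau_i}(D_i)\ge1-\varepsilon$. By (5.2) and (5.3), each index is good with probability $1-o(1)$, uniformly in $i$. Hence, w.h.p., the indices $0$ and $M$ are good, and so are both members of at least $M/2$ consecutive pairs.

If $i<i'$ are good, then
$$
e^{2A}\le\frac{\pi_{\tau_i}(D_i)\,\pi_{\tau_{i'}}(D_{i'})}{\pi_{\tau_i}(D_{i'})\,\pi_{\tau_{i'}}(D_i)}\le\sup_{d\in D_i,\ d'\in D_{i'}}e^{(\tau_i-\tau_{i'})(d-d')}.
$$
Since $d>d'$ in this supremum, $\tau_i>\tau_{i'}$. If $i'=i+1$, then $d-d'\le5\alpha_n$, so $\tau_i-\tau_{i'}\ge2A/(5\alpha_n)$. Summing along the good indices gives
$$
\tau(t,t)-\tau_M\ge\frac{At}{31\alpha_n^2}\qquad\text{w.h.p.}\tag{5.4}
$$

**Step 3: the coordinates beyond $K$ cannot undo this growth.** By part 2, w.h.p.,
$$
\tau(t,t)-\tau(t,0)\le2\sum_{j\in S^*,\ j>K}\bar\eta_j|Y_j| .
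$$
The right side has mean at most $t\sum_{j>K}\bar\eta_j^2\le tn/K\le t/\alpha_n^2$. By Markov's inequality and (5.4), with probability at least $1-31/A-o(1)$ we have $\tau(t,0)\ge\tau_M$ and $M$ is good.

The law of $d$ under $\pi_\tau$ is stochastically increasing in $\tau$, and $b_M-\alpha_n\ge t/3$. On this event, therefore, $\pi_{\tau(t,0)}(d\ge t/3)\ge1-\varepsilon$.

Since $A$ is arbitrary, (5.3), part 1 and Lemma 3.1 give $E_{t,0}\,\mu(|d|<t/3\,|X)\to0$. By (3.3), the same holds for $\Pi_n$. $\square$

## 6 Proof of Theorem 2.3

In this section and Appendix C we put
$$
N=m\log^4n,\qquad\Lambda=nk^{-2\beta},\qquad\rho=\sqrt{kN/n}\,\log n .
$$
The assumptions give $\Lambda\le m$ and $\rho N+\log n=o(\Lambda)$, and hence $\rho\to0$. The support $\mathcal N$ has at most $n^{Cm}$ points. Let $\mathcal N_r=\{f\in\mathcal N:n\,l(f,f_o)\le rN\}$. For $u=\sum_ju_j\cos(jx)$, write $[u]^2=\sum_jju_j^2$.

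**Lemma 6.1.** *If $f=|1-e^{ix}|^{-2d}e^u$ with $|d|\le\bar d$ and $[u]<\infty$, then*
$$
0\le\log\det T_n(f)-n\int\log f\le C(\log n+[u]^2).
$$

For a sufficiently large constant $Q$, let $\tilde h$ denote the partial Fourier sum of $h$ of degree $\lfloor n^Q\rfloor$. Define the linear maps
$$
\mathcal M(g)=T_o^{-1/2}T_n(f_og)T_o^{-1/2},\qquad\mathcal W(h)=\mathcal S(\mathcal M(\tilde h)).
$$

**Lemma 6.2.** *The following hold uniformly in $f_o\in\mathcal F(\beta)$.*

1. *If $\|g\|_\infty=O(\rho)$ and $[g]^2=O(\log n)$, then $|\mathcal M(g)|^2=n\|g\|_2^2(1+O(\rho))+O(\log n)$.*
2. *For $f\in\mathcal N_2$ and $h=\log(f/f_o)$, the function $\tilde h$ satisfies the conditions of part 1. Moreover, w.h.p., simultaneously for all $f\in\mathcal N_2$,*
$$
\ell_n(f)-\ell_n(f_o)=\mathcal W(h)-\tfrac n4\,l(f,f_o)+o(\Lambda).
$$

Both lemmas are proved in Appendix C.

**The rate for $f$.** Round $d_o$ and $\theta_{o,0},\dots,\theta_{o,m}$ towards zero on their grids, and set the remaining coefficients to zero. This gives $f_*\in\mathcal N$, with memory parameter $d_*$, such that $|d_*-d_o|\le n^{-2}$ and $n\,l(f_*,f_o)\le Cm$. By Lemma 6.2 and Chebyshev's inequality, $\ell_n(f_*)-\ell_n(f_o)\ge-Cm$ w.h.p.

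For $f\in\mathcal N$ and $h=\log(f/f_o)$,
$$
E_oe^{\frac12(\ell_n(f)-\ell_n(f_o))}=\frac{\{\det T_n(f)\det T_o\}^{1/4}}{\{\det T_n(\frac{f+f_o}2)\}^{1/2}}\le\exp\Big\{-\frac n2\int\log\cosh\frac h2+C\log n\Big\}.
$$
Here we used Lemma 6.1 in the numerator and Szegő's inequality $\log\det T_n(g)\ge n\int\log g$ in the denominator.

We have $|h(x)|\le C(1+\log(\pi/|x|))$. Thus $\log\cosh(h/2)\ge ch^2/\log n$ for $|x|\ge n^{-2}$, and the remaining frequencies contribute $o(1/n)$ to $\int h^2$. For $f\notin\mathcal N_1$, the displayed bound is therefore at most $e^{-cm\log^3n}$. Sum over these $f$, apply Markov's inequality and compare with $f_*$. This gives $E_o\Pi_n^{m,k}(\mathcal N\setminus\mathcal N_1|X)\to0$.

**The rate for $d$.** We shift the parameter along the least favourable direction used by KR and compare posterior weights point by point, as in Hoffmann, Rousseau and Schmidt-Hieber (2015). For $f=f_{d,\theta}\in\mathcal N_1$, let $f'=f_{d_*,\theta'}$, where
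$$
\theta'_j=\theta_j+(d-d_*)\eta_j1_{j\le k}.
$$
The coefficients $\psi_0,\dots,\psi_k$ are unchanged. Hence
$$
\sum_{j\le k}(\theta_j'-\theta_{o,j})^2(1+j)^{2\beta_0}\le Ck^{2\beta_0}N/n\to0,\qquad n\,l(f',f_o)\le N+C\Lambda,
$$
so $f'\in\mathcal N_2$.

Write $\log(f/f')=yg$, where $y=(d-d_*)k^{\beta-1/2}$ and $g=k^{1/2-\beta}\sum_{j>k}\eta_j\cos(jx)$. Since $\sum_{j>k}\theta_{o,j}^2\le L_ok^{-2\beta}$,
$$
n\{l(f,f_o)-l(f',f_o)\}\ge(cy^2-C)\Lambda .
$$
By part 1 of Lemma 6.2, $\mathcal W(g)$ has variance $O(\Lambda)$, so $|\mathcal W(g)|\le\Lambda$ w.h.p. Part 2 then gives, w.h.p. and for all $f\in\mathcal N_1$,
$$
\ell_n(f)-\ell_n(f')\le(|y|-cy^2+C)\Lambda .
$$
This is at most $-\Lambda$ once $|y|$ exceeds a constant $C'$.

The prior is uniform and the map $f\mapsto f'$ is at most $(n^2+1)$-to-one. Hence, w.h.p., the posterior mass of $\mathcal N_1\cap\{|y|>C'\}$ is at most $(n^2+1)e^{-\Lambda}$, which tends to zero. $\square$

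## 7 Conclusion

The conflict found by KR extends to every sign-symmetric FEXP-prior. A short-memory component can imitate long memory through many small coefficients of the same sign. A symmetric prior cannot favour this pattern over the other sign patterns, and pays for it as if each coefficient were a separate parameter. Priors that are optimal for both $f$ and $d$ must therefore contain information about signs. Under the conditions of Theorem 2.2, so must priors that adapt for $d$.

Some cases are not covered. For $\frac12<\beta<2$ we have determined the trade-off only for effective dimensions $n\epsilon_n^2$ below $n^{3/(4\beta+4)}$. This restriction comes from the error term in Lemma 3.1, as do the condition $\beta>2$ and the assumed $f$-rate in Theorem 2.2. The constant $\frac1{30}$ has not been optimized. Finally, the lower bounds concern contraction that is uniform over a Sobolev class, and the unfavourable densities depend on $n$.

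## A Proof of Lemma 3.1

**Step 1: symmetry controls the covariance matrices.** For $f\in B$ write $h=\log f=h_0+dH+u$, where
$$
h_0=\sum_{j\le J}\psi_j\cos(jx),\qquad H=\sum_{j>J}\eta_j\cos(jx),\qquad u=\sum_{j>J}\theta_j\cos(jx).
$$
By (3.1), $\|h_0\|_\infty+|d|\le CN/\sqrt n$. Also $|H(x)|\le C\{\log n+\log(\pi/|x|)\}$.

Under $\mu$, given the moduli $|\theta_j|$, the variable $u(x)$ is a Rademacher sum with variance at most $4N/n$. The sub-Gaussian bound gives $\int\exp\{nu(x)^2/(16N)\}\,d\mu\le\sqrt2$. Hence the set
$$
G=\Big\{f\in B:\int e^{nu^2/(16N)}\le n^N\Big\}
$$
satisfies $\mu(G^c)\le\sqrt2\,n^{-N}$.

Let $f\in G$ and $u_*=N\sqrt{32\log n/n}$. The set $\{|u|>u_*\}$ has measure at most $n^{-N}$, and on it $8|u|\le nu^2/(16N)-N\log n$. Thus $\int e^{8|u|}\le C$. Since $|d|\log n\to0$, the Cauchy–Schwarz inequality gives $\int e^{4|h|}\le C$.

The set $\Omega=\{|u|>u_*\}\cup\{|x|<n^{-10}\}$ has measure at most $2n^{-10}$, so $\int_\Omega e^{2|h|}\le Cn^{-5}$. Consequently $|T_n(g1_\Omega)|\le Cn^{-2}$ whenever $|g|\le e^{|h|}$. Outside $\Omega$ we have $|h|\le C\rho$ and $|e^h-1-h|\le C\rho|h|$. As $n\|h\|_2^2\le10N$, it follows that
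$$
\|T_n(f)-I\|\le C\rho,\qquad|T_n(h)|\le C\sqrt N,\qquad|T_n(f)-I-T_n(h)|\le C\rho\sqrt N.\tag{A.1}
$$
These bounds also hold for $f_o=f_{a,b}$, because in that case $\|u\|_\infty\le4t\log n\le C\rho$.

**Step 2: the two likelihoods.** Write $A_f=T_o^{-1/2}(T_n(f)-T_o)T_n(f)^{-1}T_o^{1/2}$. By (A.1), for $f\in G$,
$$
\|A_f\|\le C\rho,\qquad|A_f|\le C\sqrt N,\qquad|A_f-T_n(\log(f/f_o))|\le C\rho\sqrt N.\tag{A.2}
$$
In the sequence model let $Y=\bar\psi_o+\xi$, with $\xi$ independent of $Z$. The log-likelihood ratio is $\mathcal S_f'-\mathcal D_f'$, where $\mathcal S_f'=\langle\bar\psi-\bar\psi_o,\xi\rangle$ and $\mathcal D_f'=\frac12\|\bar\psi-\bar\psi_o\|^2\le CN$. By (1.1), (3.4) and (A.2), for $f,g\in G$,
$$
|\mathcal D_f-\mathcal D_f'|\le C\rho N,\qquad\big|\tfrac12\operatorname{tr}(A_fA_g)-E\mathcal S_f'\mathcal S_g'\big|\le C\rho N.\tag{A.3}
$$

**Step 3: removal of $G^c$.** Let $\mu_0=\mu(\cdot|G)$. In either model, the $\mu_0$-average of the log-likelihood ratio has mean at least $-CN$ and variance at most $CN$. By the inequalities of Jensen and Chebyshev, the likelihood ratio integrated over $G$ is at least $e^{-CN}$ w.h.p.

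Its integral over $G^c$ has expectation $\mu(G^c)$. Thus the posterior mass of $G^c$ is at most $n^{-N/2}$ w.h.p. Since $|x^\lambda-y^\lambda|\le|x-y|^\lambda$ and $\lambda\ge1/N$, replacing $\mu$ by $\mu_0$ changes each expectation in the lemma by $o(1)$.

**Step 4: interpolation.** We may assume $\mu_0(D)>0$. Let $\mu_1=\mu_0(\cdot|D)$. For $r\in[0,1]$ and $i\in\{0,1\}$, define
$$
L_r(f)=\sqrt r\,\mathcal S(A_f)+\sqrt{1-r}\,\mathcal S_f'-r\mathcal D_f-(1-r)\mathcal D_f',
$$
$$
F_i=\log\int e^{L_r}d\mu_i,\qquad d\nu_i=e^{L_r-F_i}d\mu_i,\qquad\Phi_r=\{\mu_0(D)e^{F_1-F_0}\}^\lambda\in[0,1].
$$
Then $\Phi_1=\mu_0(D|X)^\lambda$ and $\Phi_0=\mu_0(D|Y)^\lambda$. With $\nu=\nu_1-\nu_0$, we have $\partial_r\Phi_r=\lambda\Phi_r\int\partial_rL_r\,d\nu$.

Integrate by parts in $\xi$ and in $Z$, using $E[\mathcal S(A)\Psi(Z)]=\frac12E\langle AZ,\nabla\Psi(Z)\rangle$. The uniform bounds (A.2) justify the interchanges. With $\Gamma(f,g)=\frac12Z^tA_fA_gZ-E\mathcal S_f'\mathcal S_g'$, we obtain for $0<r<1$
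$$
\begin{aligned}
\frac d{dr}E\Phi_r={}&\lambda E\Big[\Phi_r\int(\mathcal D'_f-\mathcal D_f)\,d\nu\Big]+\frac{\lambda^2}2E\Big[\Phi_r\iint\Gamma\,d\nu\,d\nu\Big]\\
&+\frac\lambda2E\Big[\Phi_r\Big\{\int\Gamma(f,f)\,d\nu-\iint\Gamma\,d\nu_1d\nu_1+\iint\Gamma\,d\nu_0d\nu_0\Big\}\Big].
\end{aligned}
$$

By (A.3), $\Gamma(f,g)$ differs from $\Gamma_0(f,g)=\mathcal S(\frac12(A_fA_g+A_gA_f))$ by at most $C\rho N$. The matrix $(A_fA_g+A_gA_f)/\rho$ has operator norm $O(\rho)$ and Frobenius norm $O(\sqrt N)$. Hence (1.2) gives
$$
E\exp\{|\Gamma_0(f,g)|/\rho+L_r(f)+L_r(g)\}\le e^{CN}.
$$
Also $EF_i\ge\int EL_r\,d\mu_i\ge-CN$. Two applications of Jensen's inequality now yield
$$
\frac1\rho E\iint|\Gamma_0|\,d\nu_id\nu_{i'}\le\log\iint Ee^{|\Gamma_0|/\rho+L_r(f)+L_r(g)}d\mu_id\mu_{i'}-EF_i-EF_{i'}\le CN .
$$
The same argument with a single integral gives $E\int|\Gamma_0(f,f)|\,d\nu_i\le C\rho N$. Therefore $|\frac d{dr}E\Phi_r|\le C\lambda\rho N$. Integrating over $r$ completes the proof. $\square$

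## B Proof of Lemma 5.1

**Part 1.** Put $u_j=\bar\psi_j^{a,b}$, so that $0\le u_j\le t\bar\eta_j\le1$ for $j>J$. The coordinates of $Y^S$ are independent, with densities $\varphi(y)\{1+\chi(u_jy)\}$, where $\chi(z)=\max(-1,\min(1,z))$. Since $|\chi(z)-z|\le z^2$,
$$
|1+\chi(uy)-e^{uy-u^2/2}|\le Cu^2(1+y^2)e^{|y|},\qquad0\le u\le1 .
$$
The $\chi^2$-divergence of the $j$-th coordinate from $N(u_j,1)$ is thus at most $Cu_j^4$. The claim follows from $\sum_ju_j^4\le\sigma\to0$.

**Part 2.** Under $\mu(\cdot|Y)$, condition on $d$, on $|\theta_j|$ and on all other coordinates. The odds of a positive against a negative sign of $\theta_j$ are $\exp\{2|\bar\theta_j|(Y_j-d\bar\eta_j)\}$. As $|d|\le2t$, it follows that $\hat\theta_j\le0$ whenever $Y_j\le-2t\bar\eta_j$. The probability that some $j\in S^*$ has $-2t\bar\eta_j<Y_j<0$ is at most $C\sigma$.

The variable $2t\sum_{j\in S^*}\bar\eta_j|Y_j|$ has mean at most $t^2\sum_{j>J}\bar\eta_j^2\le\Lambda$ and variance at most $C\sigma$. This proves the second claim.

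**Part 3.** We show that $U_S$ concentrates under $\pi_0=\mu(\cdot|Y)$. The argument combines convexity with a small perturbation of the data, an idea familiar from Ghirlanda and Guerra (1998).

Let $v_j=2t\bar\eta_j1_{j\in S}$, and define
$$
g_r=\int\langle v,\bar\psi\rangle\,d\mu(\cdot|Y+rv)=\frac d{dr}\log\int e^{r\langle v,\bar\psi\rangle}d\pi_0 .
$$
The function $r\mapsto g_r$ is nondecreasing, and $|g_r|\le C\sqrt{\Lambda N}\le n$.

We first compare the laws of $(Y\pm sv,S)$ and $(Y,S)$. Each is a product over $j$. On $\{j\notin S\}$ the factors agree. On $\{j\in S\}$ they are translates of the sub-density $q(y)=\min\{1,u_j(-y)_+\}\varphi(y)$, by an amount $z=2st\bar\eta_j\in[n^{-2},\frac12]$. We have
$$
q(y)\le u_j|y|,\qquad|(\sqrt q)'(y)|\le C\sqrt{u_j}\,|y|^{-1/2}e^{-y^2/8}.
$$
Use the first bound for $|y|\le2z$ and the second elsewhere. This gives
$$
\int_{\mathbb R}\big(\sqrt{q(y\mp z)}-\sqrt{q(y)}\big)^2dy\le Cu_jz^2\log(1/z).
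$$
Summing the squared Hellinger distances, we find that the total variation distance is at most $Cs\sqrt{\sigma\log n}$.

The variable $g_r$ is the same function of $(Y+rv,S)$ for every $r$. By (5.1),
$$
E[\operatorname{arsinh}g_s-\operatorname{arsinh}g_{-s}]\le Cs\sqrt\sigma\,(\log n)^{3/2}=o(1/s).
$$
The difference inside the expectation is nonnegative, so it is at most $1/(2s)$ w.h.p. The mean value theorem then gives $g_s-g_{-s}\le(1+|g_0|)/s$. Put $W=\langle v,\bar\psi\rangle-g_0$. By monotonicity of $g_r$,
$$
\int e^{s|W|}d\pi_0\le2e^{s(g_s-g_{-s})}\le2e^{1+|g_0|}.\tag{B.1}
$$

Write $\tau=\tau(a,b)$ and $\Delta=d\,(U_S-\tau)$. We have
$$
tU_S=\langle v,\bar\psi\rangle-d\langle v,\bar\eta\rangle-\langle v,Y\rangle,\qquad|d\langle v,\bar\eta\rangle|\le\|v\|^2 .
$$
Hence $|\Delta|\le2|W|+4\|v\|^2$. By part 2, also $|g_0|\le t|\tau|+\Lambda+1+\|v\|^2$ w.h.p. Moreover $sE\|v\|^2\le4s\sigma\to0$. With $R=t|\tau|+2\Lambda$, the bound (B.1) therefore implies that, w.h.p.,
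$$
\int e^{s|\Delta|/2}d\pi_0\le e^R .
$$

Let $\zeta=16R/s\le R$. The density of $\pi_\tau$ with respect to $\pi_0$ is at most $e^{4R}$, so
$$
\int_{|\Delta|>\zeta}e^{|\Delta|}d\pi_\tau\le e^{5R-(s/2-1)\zeta}\le e^{-2R}.
$$
By Lemma 3.2,
$$
\mu(D|Y^S)=\frac{\int_De^\Delta d\pi_\tau}{\int e^\Delta d\pi_\tau}\le\frac{e^{2\zeta}\pi_\tau(D)+e^{-R}}{1-e^{-2R}} .
$$
Since $R\ge2\Lambda\to\infty$ and $2\zeta=32t|\tau|/s+o(1)$, part 3 follows. $\square$

## C Proofs of Lemmas 6.1 and 6.2

**Proof of Lemma 6.1.** Put $\mathcal E_n(f)=\log\det T_n(f)-n\int\log f$. We use the following classical facts. The first three can be found in Simon (2005, Chapters 1, 2 and 6).

- If $f$ and $\log f$ are integrable, $\mathcal E_n(f)$ is nonnegative and nondecreasing in $n$.
- If $[u]<\infty$, then $\mathcal E_n(e^u)\to[u]^2/4$. This is the strong Szegő theorem.
- Heine's formula states that $\det T_n(f)=\frac1{n!}\int\prod_lf(x_l)\prod_{l<l'}|e^{ix_l}-e^{ix_{l'}}|^2$. By Hölder's inequality, $h\mapsto\mathcal E_n(e^h)$ is therefore convex.
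- The partial autocorrelations of $f_{d,0}=|1-e^{ix}|^{-2d}$ are $d/(j-d)$, $j\ge1$ (Hosking, 1981).

The last fact and the Durbin–Levinson recursion give
$$
\mathcal E_n(f_{d,0})=-\sum_{j\ge1}\min(j,n)\log\Big(1-\frac{d^2}{(j-d)^2}\Big)\le C\log n,
$$
uniformly for $d$ in compact subsets of $(-\frac12,\frac12)$. Choose $p\in(1,2]$ with $p\bar d<\frac12$, and let $p'$ be its conjugate exponent. By convexity,
$$
\mathcal E_n(f)\le\frac1p\mathcal E_n(f_{pd,0})+\frac1{p'}\mathcal E_n(e^{p'u})\le C(\log n+[u]^2).\qquad\square
$$

**Proof of Lemma 6.2.** The quantity $[u]^2$ is a constant multiple of $\iint|u(x)-u(y)|^2|e^{ix}-e^{iy}|^{-2}$. Hence $[F\circ u]\le\operatorname{Lip}(F)[u]$ for every function $F$ that is Lipschitz on the range of $u$.

For part 1, apply Lemma 6.1 to $f_o(1+g)$, $f_o(1-g)$ and $f_o$. This gives
$$
\log\det(I-\mathcal M(g)^2)=n\int\log(1-g^2)+O(\log n).
$$
Since $\|\mathcal M(g)\|\le\|g\|_\infty=O(\rho)$, expanding both logarithms proves the claim.

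For part 2, let $f\in\mathcal N_2$. For $j>k$ the coefficients of $h$ are $h_j=(d-d_o)\eta_j-\theta_{o,j}$. As $\sum_jh_j^2\le4N/n$ and $k^{-2\beta}\le N/n$, we get $|d-d_o|\le C\sqrt{kN/n}$. Therefore
$$
\|\tilde h\|_\infty\le C\sqrt{kN/n}+C|d-d_o|\log n+Ck^{1/2-\beta}\le C\rho .
$$
Also $[\tilde h]^2\le C\log n$, because $\beta_0>\frac12$.

We next show that the truncation is negligible. We have $f_o(x)\ge c|x|$. A polynomial in $e^{ix}$ of degree less than $n$ and unit $L_2$-norm has squared modulus at most $n$, so at least half of its squared norm lies in $\{|x|\ge1/n\}$. It follows that $\|T_o^{-1}\|\le Cn$. With $p$ and $p'$ as above, the inequalities of Hölder and Hausdorff–Young give
$$
\|\mathcal M(e^h-e^{\tilde h})\|\le Cn^2\|f+2f_o\|_p\|h-\tilde h\|_{p'}\le Cn^2\Big(\sum_{j>n^Q}|h_j|^p\Big)^{1/p}\le n^{-3}
$$
for $Q$ large enough. For such $Q$ we also have $n\|h-\tilde h\|_2^2\le1$.

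Apply part 1 to $\tilde h$ and to $(e^{\tilde h}-1-\tilde h)/\rho$. The latter is bounded in modulus by $C|\tilde h|$ and is a $C$-Lipschitz function of $\tilde h$. Since $A_f=I-\mathcal M(e^h)^{-1}$, we obtain
$$
|\mathcal M(\tilde h)|^2=n\,l(f,f_o)+o(\Lambda),\qquad\|A_f-\mathcal M(\tilde h)\|\le C\rho^2,\qquad|A_f-\mathcal M(\tilde h)|\le C\rho\sqrt N .
$$
By (1.1), $\mathcal D_f=\frac n4l(f,f_o)+o(\Lambda)$.

Finally, apply (1.2) to $\pm(A_f-\mathcal M(\tilde h))/\rho$. For a large constant $C'$, this gives
$$
P_o\big(|\mathcal S(A_f)-\mathcal W(h)|>C'\rho N\big)\le2e^{-N}.
$$
Since $\rho N=o(\Lambda)$, a union bound over the at most $n^{Cm}$ points of $\mathcal N_2$ completes the proof. $\square$
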